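\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts}

\newcommand{\pr}{\ensuremath{\mathrm{Pr}}}
\newcommand{\bn}{\ensuremath{\mathcal{B}}}
\newcommand{\opt}{\ensuremath{\mathit{optsol}_{\bn}}}
\newcommand{\mopt}{\ensuremath{\mathit{optsol}_{\bn}^{1 \dots m}}}
\newcommand{\pp}{\ensuremath{\mathsf{PP}}}
\newcommand{\nppp}{\ensuremath{\mathsf{NP^{PP}}}}
\newcommand{\pmap}{\textsc{Partial MAP}}
\newcommand{\spmap}{\textsc{Similar Partial MAP}}
\newcommand{\dpmap}{\textsc{Dissimilar Partial MAP}}
\newcommand{\emaj}{\textsc{E-MajSAT}}
\newcommand{\fproblem}[3]{\begin{flushleft}\noindent #1\\
\textbf{Instance:} #2.\\ \textbf{Output:} #3.\end{flushleft}}

\begin{document}
\title{Similar and dissimilar explanations in\\Bayesian networks: A direct hardness proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Similar and dissimilar explanations: A direct hardness proof}
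\institute{}
\maketitle

\begin{abstract}
Among the $m$ most probable explanations of the evidence in a Bayesian network, one may look for an explanation that is close to the best one, or for one that is far from it. Kwisthout showed that both problems are \nppp-hard, even when every variable is binary and has at most two parents. We give a simpler proof, in which a single reduction from \emaj\ handles both problems. It plants $m$ decoy explanations at the majority threshold, so that a solver returns a decoy exactly on the \textit{No}-instances. The proof does not rely on the hardness of \pmap, and it needs neither copies of variables nor a rule for breaking ties.
\end{abstract}

\section{Introduction}

Given a Bayesian network and observations of some of its variables, the \pmap\ problem asks for the most probable values of a chosen set of other variables, the rest being summed out. The result is called the MAP explanation. A user may also have a use for other explanations of high rank, of two kinds:

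\begin{enumerate}
\item \emph{Similar} explanations, which differ from the MAP explanation in few variables and can stand in for it;
\item \emph{Dissimilar} explanations, which differ from it in many variables and so offer a real alternative, such as a second diagnosis.
\end{enumerate}

The decision version of \pmap\ is \nppp-complete \cite{Park04}, and approximating the MAP explanation in rank alone, or in Hamming distance alone, is intractable \cite{Kwisthout15}. Kwisthout \cite{Kwisthout18} combined rank with distance and proved that explanations of either kind are \nppp-hard to find. His proof, the only one we know of, starts from the hardness of \pmap\ and goes through four constructions. It adds an $m$-valued node to multiply the best explanation, and then replaces that node by binary ones, which calls for a lexicographic rule for ties. For the dissimilar problem it extends each of these two networks with chains of copies.

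In this paper we replace all of these steps, including the appeal to \pmap, by one reduction. We choose $m$ explanations in advance, the \emph{decoys}, and give them a likelihood that separates the witnesses of an \emaj\ formula from the non-witnesses. If there is no witness, the $m$ best explanations are the decoys, and the distances between them are ours to choose. We space them \emph{exactly} $d$ apart, which is both similar enough and dissimilar enough. If there is a witness, the decoys drop out of the $m$ best, and distances need not be considered at all.

The ingredients have precedents. The simulation of a formula by a network is taken from \cite{Park04} and goes back to \cite{Cooper90}. Our dummy variables do the job of the uniform nodes in \cite{Kwisthout18}. Planting a known solution is a familiar device, used for unique satisfiability \cite{Blass82} and for second-best explanations in logical abduction \cite[Lemma 1]{Liberatore12}. Our contribution is to plant the whole list of $m$ best explanations at the threshold.

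Section \ref{Preliminaries} fixes notation. Section \ref{Main_results} states the two problems and gives the proof, and Section \ref{Conclusion} concludes.

\section{Preliminaries}
\label{Preliminaries}

We need only the basic vocabulary of Bayesian networks and one complete problem for \nppp. The notation follows \cite{Kwisthout15,Kwisthout18}.

A Bayesian network \bn\ consists of a directed acyclic graph on discrete variables $\mathbf{V}$ and, for each variable $V$ with parents $\pi(V)$, a table of rational probabilities $\pr(V \mid \pi(V))$. The joint distribution is the product of these tables. Sets of variables and assignments to them are written in boldface.

\fproblem{\pmap}
{A network \bn\ whose variables are split into explanation variables $\mathbf{H}$, evidence variables $\mathbf{E}$ and intermediate variables $\mathbf{I}$; an assignment $\mathbf{e}$ to $\mathbf{E}$ with $\pr(\mathbf{e}) > 0$}
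{An assignment $\mathbf{h}$ to $\mathbf{H}$ that maximizes $\pr(\mathbf{h} \mid \mathbf{e})$}

An \emph{explanation} is any assignment to $\mathbf{H}$. A \emph{ranking} lists the explanations by non-increasing posterior probability, with ties in any order. Its first element is denoted by \opt, and the set of its first $m$ elements by \mopt. We write $d_H$ for Hamming distance.

The class \nppp\ consists of the languages accepted in non-deterministic polynomial time with an oracle for \pp. For a formula $\phi(\mathbf{X},\mathbf{Y})$ built from $\neg$ and binary $\wedge$ and $\vee$, let $p(\mathbf{x})$ be the fraction of assignments $\mathbf{y}$ for which $\phi(\mathbf{x},\mathbf{y})$ is true. Call $\mathbf{x}$ a \emph{witness} if $p(\mathbf{x}) > 1/2$. The problem \emaj, which asks whether a given formula has a witness, is \nppp-complete \cite{Littman98}. This is the only result that we use without proof.

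As in \cite{Kwisthout18}, hardness is with respect to polynomial-time one-Turing reductions: the reduction builds one instance, receives one answer, and computes its result from that answer. We require the result to be correct for every legal answer under every ranking. Hardness under any particular rule for ties is then a special case.

\section{Main results}
\label{Main_results}

For constants $m$ and $d$, the two problems of \cite{Kwisthout18} are as follows.

\fproblem{$(m,d)$-\spmap}
{An instance of \pmap}
{Some $\mathbf{h} \in \mopt$ with $d_H(\mathbf{h},\opt) \leq d$; the symbol $\emptyset$ if there is none}

\fproblem{$(m,d)$-\dpmap}
{An instance of \pmap}
{Some $\mathbf{h} \in \mopt$ with $d_H(\mathbf{h},\opt) \geq d$; the symbol $\emptyset$ if there is none}

The first definition permits the answer \opt, whereas the proofs in \cite{Kwisthout18} look for an explanation other than \opt. The following theorem holds whether or not $\mathbf{h} \neq \opt$ is required. Together with the boundary values treated after it, it covers Theorem 1 and Corollaries 1 and 2 of \cite{Kwisthout18}.

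\begin{theorem}
\label{main}
For all $m \geq 2$ and $d \geq 1$, both $(m,d)$-\spmap\ and $(m,d)$-\dpmap\ are \nppp-hard, even on networks of binary nodes with indegree at most $2$.
\end{theorem}

\begin{proof}
Let $\phi(\mathbf{X},\mathbf{Y})$ be an instance of \emaj. Add to $\mathbf{X}$ another $md$ variables that do not occur in $\phi$. If there was a witness, there are now at least $2^{md} \geq 2m$; otherwise there is still none. With $n = |\mathbf{X}|$ and $k = |\mathbf{Y}|$, define the set of decoys and the threshold by
\[
T = \{\, 1^{jd}\,0^{n-jd} : 0 \leq j < m \,\}, \qquad \theta = \tfrac{1}{2} + 2^{-k-2}.
\]
Each of the $m$ decoys has another decoy at distance exactly $d$. Since $p(\mathbf{x}) - \frac12$ is an integer multiple of $2^{-k-1}$, witnesses have $p(\mathbf{x}) > \theta$ and non-witnesses have $p(\mathbf{x}) < \theta$.

Let $\tau(\mathbf{X})$ be the disjunction of $m$ conjunctions that expresses $\mathbf{X} \in T$. The network \bn\ has a uniform binary root for each variable in $\mathbf{X} \cup \mathbf{Y}$. For each connective in $\phi$ and $\tau$ it has a binary node that computes this connective from its one or two operands. A last binary node $E$ has the output nodes of $\tau$ and $\phi$ as its parents: if $\tau$ is true, then $E = 1$ with probability $\theta$, and otherwise $E$ takes the value of $\phi$. Take $\mathbf{H} = \mathbf{X}$ and the evidence $E = 1$, and let all other nodes be intermediate. The construction takes polynomial time, and
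\[
\pr(E = 1 \mid \mathbf{x}) =
\begin{cases}
\theta & \text{if } \mathbf{x} \in T,\\
p(\mathbf{x}) & \text{if } \mathbf{x} \notin T.
\end{cases}
\]
In particular $\pr(E=1) > 0$. As the prior on $\mathbf{X}$ is uniform, the explanations are ranked by this likelihood. Consider any answer to either problem.

\begin{itemize}
\item If there is no witness, every decoy is strictly more probable than every non-decoy, so $\mopt = T$. Hence \opt\ is a decoy, and a decoy at distance exactly $d$ from it meets the requirements of both problems. The answer is therefore not $\emptyset$, and it lies in $T$.
\item If there is a witness, at least $2m - m = m$ witnesses lie outside $T$, and each is strictly more probable than every decoy. So \mopt\ contains no decoy. The answer, be it an explanation or $\emptyset$, does not lie in $T$.
\end{itemize}

\noindent Thus $\phi$ has a witness if and only if the answer is not in $T$. \qed
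\end{proof}

The boundary values need no new argument. For \spmap\ with $m = 1$ or $d = 0$, and for \dpmap\ with $d = 0$, the definitions admit \opt\ itself as an answer. The answer is then never $\emptyset$, and the same proof applies with $\max(d,1)$ in place of $d$ in the construction. This includes \pmap, which is \spmap\ with $m = 1$. In the remaining case, \dpmap\ with $m = 1$ and $d \geq 1$, the answer is always $\emptyset$ and the problem is trivial.

Note why ties cause no trouble. A reduction that reads a MAP explanation off the answer has to exclude $\emptyset$ on every instance, so it must control distances within a set \mopt\ that it does not know. This is the purpose of the copy chains and the lexicographic rule in \cite{Kwisthout18}. We have to exclude $\emptyset$ only on \textit{No}-instances, and there \mopt\ is the known set $T$ under every ranking.

\subsection{On recovering the MAP explanation}

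The route taken in \cite{Kwisthout18} has a by-product: one query to either problem yields a MAP explanation of a given network. Theorem \ref{main} does not depend on this fact, but for completeness we show that it too needs only one construction. The padding and copying are Kwisthout's. The change is that we copy the original explanation variables as well, which makes the argument valid under every ranking.

\begin{proposition}
For all $m \geq 2$ and $d \geq 1$, \pmap\ one-Turing reduces to each of the two problems as defined above. The reduction preserves the restriction to binary nodes with indegree at most $2$.
\end{proposition}

\begin{proof}
Add $m$ uniform binary roots to the explanation set. Then give each explanation variable, old or new, $d-1$ children that copy its value, and add these to the explanation set too. An explanation in which some copy disagrees with its parent has probability $0$. Any other explanation has $2^{-m}$ times the posterior probability of its restriction to the original variables.

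At least $2^m \geq m$ explanations are therefore optimal. So each of the $m$ best has consistent copies and restricts to a MAP explanation, and any two of them differ in at least $d$ variables. The first in the ranking is an answer to the similar problem and the second is an answer to the dissimilar one. Hence $\emptyset$ is never returned, and the restriction of any answer solves the original instance. \qed
\end{proof}

If one demands $\mathbf{h} \neq \opt$ and breaks ties lexicographically, as in \cite{Kwisthout18}, it suffices to list one new root and its copies last. The first two explanations then differ in exactly these $d$ variables, so the second is an answer to both problems.

\section{Conclusion}
\label{Conclusion}

We derived the \nppp-hardness of finding similar and dissimilar explanations of high rank directly from \emaj. One network serves both problems, it is binary with indegree at most $2$ from the start, and the reduction only has to test whether the answer is a decoy. Hamming distance enters the proof once, in the observation that every decoy has a partner at distance $d$. The argument therefore carries over to other measures of similarity, provided that one can efficiently write down $m$ explanations each of which has an acceptable partner among them. We have not addressed membership in \nppp\ or the variants based on value-approximation, both of which are raised in \cite{Kwisthout18}.

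\begin{thebibliography}{7}

\bibitem{Blass82}
Blass, A., Gurevich, Y.: On the unique satisfiability problem. Information and Control \textbf{55}, 80--88 (1982)

\bibitem{Cooper90}
Cooper, G.F.: The computational complexity of probabilistic inference using {B}ayesian belief networks. Artificial Intelligence \textbf{42}, 393--405 (1990)

\bibitem{Kwisthout15}
Kwisthout, J.: Tree-width and the computational complexity of {MAP} approximations in {B}ayesian networks. Journal of Artificial Intelligence Research \textbf{53}, 699--720 (2015)

\bibitem{Kwisthout18}
Kwisthout, J.: Finding dissimilar explanations in {B}ayesian networks: Complexity results. arXiv:1810.11391 (2018)

\bibitem{Liberatore12}
Liberatore, P., Schaerf, M.: On the complexity of finding second-best abductive explanations. arXiv:1204.5859 (2012)

\bibitem{Littman98}
Littman, M.L., Goldsmith, J., Mundhenk, M.: The computational complexity of probabilistic planning. Journal of Artificial Intelligence Research \textbf{9}, 1--36 (1998)

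\bibitem{Park04}
Park, J.D., Darwiche, A.: Complexity results and approximation strategies for {MAP} explanations. Journal of Artificial Intelligence Research \textbf{21}, 101--133 (2004)

\end{thebibliography}

\end{document}
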